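# Discovery and inference of possibly bi-directional causal relationships without valid instruments or heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Duan and Li (2024) identify the effects between two confounded traits with possible feedback. They assume a plurality of valid instruments in one direction and heteroscedastic noise in the other. This paper goes beyond their theorem in three ways, each for any number of traits. First, in their model, the plurality rule is needed only for traits that heteroscedasticity fails to separate. Second, both assumptions, and even the exogeneity of the instruments, can be dropped when the noise terms are independent, non-Gaussian and light-tailed. The reason is that every complex zero of a noise term's moment generating function supplies an instrument. The confounder may be nonlinear, non-Gaussian and of any dimension, provided it is light-tailed and its law avoids a meagre set. Third, for confounders in that set as well, a sufficient condition for identification is given and shown to be necessary, with one stated proviso. In each setting an estimator recovers the causal graph consistently and yields valid root-$n$ confidence intervals.

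## 1 Introduction

### 1.1 Motivation

Observational studies of complex traits face hidden common causes and feedback at the same time. Genetic instrumental variables (IVs) can address both, but many variants act directly on several traits, and the analyst rarely knows which.

Li, Duan and Li (2024), hereafter LDL, solve this problem for two traits. Their enhanced plurality rule asks the valid IVs for one direction to outnumber every competing cluster. Their covariance heterogeneity (CH) condition asks the IVs to change the noise variance in the outcome equation of that direction. The causal direction is then identified. So are the effects, up to two points if there is feedback.

Widespread pleiotropy can leave no valid IV, and variants may have no effect on variances. The question here is what can still be learned.

### 1.2 Prior works

One line of work counts valid IVs. It includes the plurality rule of Guo et al. (2018), the rule of two valid IVs per direction of Xie et al. (2024), and the majority rule for every node of an acyclic graph of Chen et al. (2024). Mo and Zhao (2026) instead assume many variants whose direct effects on the two traits are independent and non-Gaussian.

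A second line uses heteroscedasticity (Rigobon, 2003; Lewbel, 2012; Rothenhäusler et al., 2015; Milunovich, 2026). It fails when two noise variances move proportionally, as they must with one binary IV. Bacchiocchi et al. (2024) repair this with known zero restrictions. LDL combine the two lines, and Li et al. (2026) give a doubly robust framework, also for two traits. Zou, Li and Lin (2026) treat acyclic networks in which the variance changes of all traits are linearly independent. LDL list networks with feedback as an open problem.

A third line uses independent non-Gaussian noise. It covers feedback without confounding (Lacerda et al., 2008), Gaussian confounders (Chen and Chan, 2013), errors with a diagonal higher cumulant (Jiang, 2025), and independent confounders that act linearly (Hoyer et al., 2008; Lewbel et al., 2024). Kivva et al. (2025) use higher moments in two environments when the direction is known. If two errors are arbitrarily dependent, non-Gaussianity alone does not identify the effect between the two variables (Tramontano et al., 2024).

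Four tools below are borrowed.

- Separating a convolution through the zero set of its transform is the idea behind the blind deconvolution of Lane and Bates (1987).
- Such a zero is known to give an unbiased estimator of zero in a location family; see Mattner (1993).
- Subtracting cumulants to remove a shared component appears in Ge and Zou (2016).
- The linear space in Lemma 1 is the centre of a family of forms (Harrison, 1975).

### 1.3 Contributions

Theorem 1 keeps the model of LDL, weakens their identifying assumption and extends the conclusion to networks with feedback. It implies the identifiability statements of their Theorems 1–3. Its two-trait case may overlap with Li et al. (2026), and I claim no novelty for that case.

Theorem 2 is the main result. It identifies all effects with no valid IV, no heteroscedasticity and no independence between the IVs and the confounder. The confounder need not be Gaussian or symmetric, or act linearly. To my knowledge, zeros of moment generating functions have not been used for this purpose. The price is that mean independence of the noise is strengthened to independence, together with non-Gaussianity, a tail condition and a generic condition on the confounder.

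Theorem 3 determines when independent noise gives identification with no such condition on the confounder. One binary invalid IV can suffice for any number of traits. Theorems 4 and 5 give consistent discovery and valid inference in all three settings.

### 1.4 Organization

Section 2 gives the model, Section 3 the identification results and Section 4 the estimator. Section 5 discusses limitations. All proofs are in the supplementary material at the end.

The symbol $\top$ denotes transposition without conjugation. The moment generating function (mgf) of a random vector $Y$ is $M_Y(t)=E\exp(t^\top Y)$, with $t$ complex. Constants count as Gaussian variables.

## 2 Model set-up

The data are $n$ independent copies of traits $V\in\mathbb R^d$, $d\ge2$, and candidate IVs $Z\in\mathbb R^p$, with

$$V=BV+\Pi Z+\xi(U)+\varepsilon. \tag{1}$$

Here $U$ is unobserved, $\xi$ is an unknown function, and noise terms may be degenerate. The entry $B_{kl}$ is the direct effect of trait $l$ on trait $k$. The diagonal of $B$ is zero and $I-B$ is invertible. LDL take $V=(Y,X)^\top$.

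Let $A=(I-B)^{-1}$ have columns $a_1,\dots,a_d$. Call the line spanned by $a_k$ the *axis* of trait $k$. The unordered set of axes determines $I-B$ up to permuting and rescaling its rows. I say that $B$ is *identified up to relabelling* if this set is determined by the law of $(V,Z)$. Relabelling only solves each equation for a different trait, so data cannot rule it out.

If $B$ is acyclic, only one row order gives a nonzero diagonal, and $B$ itself is identified. For two traits with feedback, the candidates are $(\beta_{X\to Y},\beta_{Y\to X})$ and $(1/\beta_{Y\to X},1/\beta_{X\to Y})$, and both are bi-directional. For $d=2$, identification up to relabelling is therefore the conclusion of LDL about both effects and direction.

The *cycle condition* of Rothenhäusler et al. (2015) requires the product of effects around each directed cycle to be less than one in absolute value. Under it, the true row order uniquely maximizes the absolute product of the diagonal entries, whatever the row scaling. It holds if $B$ is acyclic or has spectral norm below one.

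The model assumptions of LDL are as follows.

**Assumption 1.** $Z$ is centred, has nonsingular covariance and is independent of $U$. Moreover $E\xi(U)=0$ and $E(\varepsilon_k\mid\varepsilon_{-k},U,Z)=0$ for each $k$.

Then $E(V\mid Z)=\Gamma Z$, where $\Gamma=A\Pi$ has columns $\gamma_j=A\pi_j$. The residual $W=V-\Gamma Z$ satisfies

$$E(WW^\top\mid Z)=A\{\operatorname{Var}\xi(U)+\operatorname{diag}E(\varepsilon_k^2\mid Z)\}A^\top .$$

Fix a function $\phi:\mathbb R^p\to\mathbb R^q$ for which the moments below exist. LDL use $\phi(z)=z$. The *variance profile* of trait $k$ is $h_k=\operatorname{Cov}\{\varepsilon_k^2,\phi(Z)\}$, and

$$D_j:=\operatorname{Cov}\{WW^\top,\phi_j(Z)\}=\sum_k h_{kj}\,a_ka_k^\top,\qquad j=1,\dots,q. \tag{2}$$

**Definition 1.** *CH holds outside* a set $\mathcal E$ of traits if the profiles $h_k$, $k\notin\mathcal E$, are nonzero and pairwise non-proportional.

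## 3 Identification of causal effects and directions

### 3.1 Identification with a partial plurality rule

Call a tensor of order $r\ge2$ *aligned* if it has the form $T=\sum_kc_ka_k^{\otimes r}$. It *pins* trait $k$ if $c_k\ne0$ and either $r\geq3$ or all other coefficients vanish.

For a real $d\times d$ matrix $C$, let $C\cdot T$ be the result of applying $C$ to the first index of $T$. For a family $\mathcal T$ of tensors, put

$$\mathcal C(\mathcal T)=\{C: C\cdot T\text{ is symmetric for all }T\in\mathcal T\},\qquad \mathcal D_A=\{A\Delta A^{-1}:\Delta\text{ diagonal}\}.$$

The axes are the common eigenlines of $\mathcal D_A$.

**Lemma 1.** If all members of $\mathcal T$ are aligned, then $\mathcal C(\mathcal T)\supseteq\mathcal D_A$. Equality holds if $\mathcal T$ pins every trait. Under Assumption 1, it also holds if $\mathcal T$ contains $D_1,\dots,D_q$, pins every trait in $\mathcal E$, and CH holds outside $\mathcal E$.

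IV $j$ is *valid for trait $k$* if $k$ is the only nonzero position of $\pi_j$. It is *pleiotropic* if $\pi_j$ has two or more nonzero entries. Let $m_{pl}$ be the largest number of pleiotropic IVs with mutually proportional columns, or zero if there are none. Let $\mathcal E_P$ be the set of traits with more than $m_{pl}$ valid IVs.

**Theorem 1.** Suppose that Assumption 1 holds and CH holds outside $\mathcal E_P$. Then $B$ is identified up to relabelling. Neither $\mathcal E_P$ nor $m_{pl}$ need be known.

Each of the two alternative assumptions of LDL implies this hypothesis; see Section S1. Unlike them, Theorem 1 never compares the valid sets of different traits. With $\mathcal E_P$ empty, it reduces to the known heteroscedasticity condition.

### 3.2 Identification without valid instruments or heteroscedasticity

**Assumption 2.** $Z$ takes finitely many values, called strata. Given $Z$, the variables $U,\varepsilon_1,\dots,\varepsilon_d$ are mutually independent.

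**Assumption 3.** The mgf of $\xi(U)$ is finite everywhere. For some $\delta>0$, $E\exp(|\varepsilon_k|^{1+\delta})<\infty$ for all $k$.

Genotypes take finitely many values, and sub-Gaussian variables satisfy Assumption 3. The simulation design of LDL meets both assumptions. A single stratum, meaning no IV at all, is allowed.

**Example 1.** Let $X=\xi_X(U)+\varepsilon_X$ and $Y=\beta X+\xi_Y(U)+\varepsilon_Y$, with $\varepsilon_X$ uniform on $[-1,1]$. Since $Ee^{i\pi\varepsilon_X}=0$,

$$E(e^{i\pi X}\mid U,\varepsilon_Y)=0.$$

Thus $\cos\pi X$ and $\sin\pi X$ are uncorrelated with every function of the error $Y-\beta X$, whatever the confounding.

Every non-Gaussian noise term satisfying Assumption 3 has such a zero somewhere in the complex plane. It remains to tell these zeros from those of the confounder.

**Definition 2.** A *flat zero* of a law on $\mathbb R^d$ is a pair $(a,w)$, with $a$ a real unit vector and $w\in\mathbb C$, such that the mgf vanishes on the whole hyperplane $\{t\in\mathbb C^d:a^\top t=w\}$. Its *direction* is the line spanned by $a$. It is *oblique* if $a$ has at least two nonzero entries.

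Let $\mathcal Z_V$ be the set of directions of flat zeros of $V$ given $Z=z$, collected over all strata. Define $\mathcal Z_\xi$ in the same way for $\xi(U)$. Let $\mathcal E_N$ be the set of traits whose noise is non-Gaussian in at least one stratum.

**Theorem 2.** Suppose that Assumptions 2 and 3 hold. Assumption 1 is not required.

(i) The observable set $\mathcal Z_V$ is at most countable, and

$$\mathcal Z_V=\{\operatorname{span}(a_k):k\in\mathcal E_N\}\cup A\mathcal Z_\xi .$$

(ii) If every trait belongs to $\mathcal E_N$ and $\xi(U)$ has no oblique flat zero in any stratum, then $\mathcal Z_V$ is the set of axes. Hence $B$ is identified up to relabelling.

Part (ii) places no condition on $\Pi$ or on the noise variances, and it lets $U$ depend on $Z$. If its condition on the confounder is dropped, part (i) still confines $B$ to a countable set. That condition holds widely.

**Proposition 1.** A law with everywhere finite mgf has no flat zero in each of the following cases.

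(a) It is Gaussian, or elliptical with a scatter matrix of rank at least two.

(b) It is a finite Gaussian mixture in which one component's covariance differs from each of the others by a matrix of rank at least two.

(c) It is the law of $(f(S),S)$, where $S$ is real and atomless and $f$ is strictly convex or strictly concave.

(d) It is a mixture of a law with bounded support and a nonsingular Gaussian law of positive weight.

Moreover, the laws with a flat zero form a meagre subset of the complete metric space of laws with everywhere finite mgf. Convergence in this space means $\int e^{j\|x\|}\,d|\nu_n-\nu|\to0$ for every $j$.

A typical exception is a non-Gaussian scalar confounder that enters several equations linearly. Part (b) of the next result allows it, as does Section 3.3.

**Corollary 1.** Under Assumptions 1–3, $B$ is identified up to relabelling in each of the following settings.

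(a) $\xi(U)$ has no oblique flat zero, and CH holds outside $\mathcal E_N$.

(b) No pleiotropic column $\pi_j$ lies on one of the countably many lines in $\mathcal Z_\xi$, and CH holds outside the set of traits in $\mathcal E_N$ that have a valid IV.

For two traits, (b) replaces the enhanced plurality rule by a single valid IV of unknown identity. Invalid clusters may be arbitrarily large.

The tail condition cannot be relaxed to exponential tails.

**Example 2.** Let $V$ have independent standard logistic coordinates. Then every set of $d$ linearly independent lines is the set of axes of a representation (1) of $V$. In that representation the noise terms are independent Laplace variables, and the confounder's mgf has no zero where it converges.

### 3.3 A necessary and sufficient condition

Let $\mathcal M$ be the model given by Assumptions 1 and 2, with the mgfs of $\xi(U)$ and $\varepsilon$ finite near the origin. It imposes nothing else on the confounder or on $\Pi$.

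Take $\phi$ to be the vector of stratum indicators. Let $\mathcal E_S$ be the set of traits $k$ for which some cumulant of order at least three of $\varepsilon_k$ given $Z=z$ depends on $z$.

**Theorem 3.** Consider any member of $\mathcal M$.

(i) If CH holds outside $\mathcal E_S$, then all members of $\mathcal M$ with the same law of $(V,Z)$ have the same axes.

(ii) Suppose that CH fails outside $\mathcal E_S$. If it fails only through profiles that are negative multiples of each other, suppose also that the law of $\xi(U)$ has a nonsingular Gaussian convolution factor. Then a continuum of different sets of axes gives the same law of $(V,Z)$ within $\mathcal M$.

The condition is therefore necessary and sufficient whenever the confounder includes nonsingular Gaussian measurement error, however small. Section S3 shows that the proviso in (ii) cannot simply be deleted.

By (i), one binary IV acting directly on all traits identifies the network if it changes some higher cumulant of each noise term. Part (ii) does not conflict with Theorem 2, because the rival members of $\mathcal M$ need not satisfy that theorem's hypotheses.

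## 4 Proposed method

### 4.1 Finite-sample inputs

Each identification result has a nested sequence $\mathcal T_1\subseteq\mathcal T_2\subseteq\cdots$ of finite families of observable tensors.

- **Theorem 1.** $\mathcal T_\rho$ consists of $D_1,\dots,D_q$ and $\gamma_j\gamma_j^\top$ for each nonzero $\gamma_j$ whose line contains more than $p+1-\rho$ nonzero columns of $\Gamma$.
- **Theorem 2(ii).** $\mathcal T_\rho$ has one copy of $aa^\top$ for each stratum and each flat zero $(a,w)$ of $V$ in that stratum with $|w|\le\rho$.
- **Corollary 1.** Add $D_1,\dots,D_q$ to the previous family. In setting (b), keep only those $a$ that are parallel to a nonzero $\gamma_j$.
- **Theorem 3(i).** $\mathcal T_\rho$ consists of $D_1,\dots,D_q$ and the between-stratum differences of the cumulant tensors of $V$ of orders $3,\dots,\rho$.

Let $\rho^*$ be the first level with $\dim\mathcal C(\mathcal T_\rho)\le d$. The proofs show that in every case

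$$\mathcal C(\mathcal T_{\rho^*})=\mathcal D_A. \tag{3}$$

Estimate $\Gamma$ by least squares, and the $D_j$ and cumulants by their sample versions. Treat an estimated vector as zero if its norm is at most $n^{-1/4}$. Treat two estimated vectors $x,y$ as parallel if $\|xy^\top-yx^\top\|\le n^{-1/4}$.

To estimate flat zeros in stratum $z$, write $\theta=(a,w)$ and $t(\theta,s)=wa+(I-aa^\top)s$. Define

$$F_i(\theta)(s)=E\big[(a^\top V)^i\exp\{t(\theta,s)^\top V\}\,\mathbf 1(Z=z)\big],\qquad i\ge0.$$

Regard $F_i(\theta)$ as an element of the real Hilbert space of square-integrable complex functions of $s$ on the unit ball of $\mathbb R^d$. Let $\hat F_i$ be the corresponding sample mean.

**Algorithm 1 (flat zeros up to level $\rho$).**

1. Choose a maximal subset of $\{\theta:|w|\le\rho,\ \|\hat F_0(\theta)\|\le n^{-1/4}\}$ whose points are more than $1/\log n$ apart.
2. For each chosen point $\tilde\theta$, let $\hat m$ be the first $i\ge1$ with $\|\hat F_i(\tilde\theta)\|>1/\log n$.
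3. Return a minimizer $\hat\theta$ of $\|\hat F_{\hat m-1}\|$ within distance $1/\log n$ of $\tilde\theta$.

Step 2 estimates the multiplicity of the zero. This preserves the root-$n$ rate at multiple zeros.

### 4.2 Causal inference method

Let $Q_\rho$ be the $d^2\times d^2$ matrix of the quadratic form

$$C\mapsto\sum_{T\in\mathcal T_\rho}\|C\cdot T-\operatorname{sym}(C\cdot T)\|^2,$$

where sym denotes symmetrization. Its kernel is $\mathcal C(\mathcal T_\rho)$. Let $\hat Q_\rho$ be its plug-in estimate. Draw a matrix $C_0$ with independent standard normal entries, once and independently of the data.

**Algorithm 2 (discovery and inference).**

1. Find the first $\rho\le n$ at which the $(d+1)$th smallest eigenvalue of $\hat Q_\rho$ exceeds $1/\log n$.
2. Project $C_0$ onto the span of the eigenvectors for the $d$ smallest eigenvalues. Stack the left eigenvectors of the resulting $d\times d$ matrix as rows.
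3. Order these rows to maximize the absolute product of the diagonal entries, and scale them to unit diagonal. Call the result $I-\hat B$.
4. Report the edge $l\to k$ if $|\hat B_{kl}|>n^{-1/4}$. Report the intervals $\widehat{\mathrm{CI}}_{kl}=\hat B_{kl}\pm z_{1-\alpha/2}\hat\sigma_{kl}/\sqrt n$, with $\hat\sigma_{kl}$ defined in Section S4.

If a step is undefined, return an arbitrary value.

### 4.3 Theoretical guarantees

Let $d$, $p$ and the data law be fixed. Assume the hypotheses of Theorem 1, Theorem 2(ii), Corollary 1 or Theorem 3(i), and use the matching sequence. Assume also the cycle condition and finite sixth moments of $V$, $Z$ and $\phi(Z)$. The following hold for almost every $C_0$.

**Theorem 4 (Consistent discovery).** The reported graph equals the graph of $B$ with probability tending to one.

**Theorem 5 (Inference).** $\sqrt n(\hat B-B)$ converges to a centred normal law, and $\hat\sigma_{kl}^2$ is consistent for the variance $\sigma_{kl}^2$ of its $(k,l)$ entry. If $\sigma_{kl}>0$, then

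$$\operatorname{pr}(B_{kl}\in\widehat{\mathrm{CI}}_{kl})\to1-\alpha .$$

For two traits, Theorem 4 needs no cycle condition. As in LDL, known opposite signs of the two effects can replace that condition in step 3 and in Theorem 5.

## 5 Discussion

Plurality and CH use the first two conditional moments. With independent noise, the rest of the distribution can replace both. Theorem 3 shows where this stops if the confounder is unrestricted: at a noise term that the IVs leave unchanged, or at two that they change only by proportional Gaussian components.

Theorems 2 and 3 assume more about the noise than LDL do; only Theorem 1 is a pure weakening of their hypotheses. The inference results are pointwise, as in LDL. Large samples may be needed when zeros lie far from the origin, when the confounder nearly has a flat zero, or when there are many strata. Algorithm 1 involves a nonconvex search. I have not studied efficiency or numerical performance.

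## References

Bacchiocchi, E., Bastianin, A., Kitagawa, T. and Mirto, E. (2024). Partially identified heteroskedastic SVARs. arXiv:2403.06879.

Chen, L., Li, C., Shen, X. and Pan, W. (2024). Discovery and inference of a causal network with hidden confounding. *J. Amer. Statist. Assoc.* 119.

Chen, Z. and Chan, L. (2013). Causality in linear nongaussian acyclic models in the presence of latent Gaussian confounders. *Neural Comput.* 25.

Ge, R. and Zou, J. (2016). Rich component analysis. *ICML*.

Guo, Z., Kang, H., Cai, T. T. and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *J. R. Statist. Soc. B* 80.

Harrison, D. K. (1975). A Grothendieck ring of higher degree forms. *J. Algebra* 35.

Hoyer, P. O., Shimizu, S., Kerminen, A. J. and Palviainen, M. (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reason.* 49.

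Jiang, Z. (2025). Identification and estimation of simultaneous equation models using higher-order cumulant restrictions. arXiv:2501.06777.

Kivva, Y., Akbari, S., Salehkaleybar, S. and Kiyavash, N. (2025). Causal effect identification in heterogeneous environments from higher-order moments. arXiv:2506.11756.

Lacerda, G., Spirtes, P., Ramsey, J. and Hoyer, P. O. (2008). Discovering cyclic causal models by independent components analysis. *UAI*.

Lane, R. G. and Bates, R. H. T. (1987). Automatic multidimensional deconvolution. *J. Opt. Soc. Amer. A* 4.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *J. Bus. Econ. Statist.* 30.

Lewbel, A., Schennach, S. M. and Zhang, L. (2024). Identification of a triangular two equation system without instruments. *J. Bus. Econ. Statist.* 42.

Li, W., Duan, R. and Li, S. (2024). Discovery and inference of possibly bi-directional causal relationships with invalid instrumental variables. arXiv:2407.11646.

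Li, W. et al. (2026). Doubly robust identification for bivariate causal discovery under unmeasured confounding. *Biometrika*, doi:10.1093/biomet/asag035.

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Math. Z.* 44.

Mattner, L. (1993). Some incomplete but boundedly complete location families. *Ann. Statist.* 21.

Milunovich, G. (2026). Identification through heteroskedasticity in one lemma. arXiv:2610.41361.

Mo, L. and Zhao, Q. (2026). Identification and inference of bi-directional causal effects in Mendelian randomization without instrument selection. arXiv:2611.18291.

Rigobon, R. (2003). Identification through heteroskedasticity. *Rev. Econ. Statist.* 85.

Rothenhäusler, D., Heinze, C., Peters, J. and Meinshausen, N. (2015). backShift: Learning causal cyclic graphs from unknown shift interventions. *NeurIPS*.

Tramontano, D., Drton, M. and Etesami, J. (2024). Parameter identification in linear non-Gaussian causal models under general confounding. arXiv preprint.

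Xie, F., Yao, Z., Xie, L., Zeng, Y. and Geng, Z. (2024). Identification and estimation of the bi-directional MR with some invalid instruments. *NeurIPS*.

Zou, J., Li, W. and Lin, W. (2026). Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219.

## Supplementary material

### S1 Proofs for Section 3.1

**Proof of Lemma 1.** Changing basis by $A^{-1}$ preserves symmetry and replaces $C$ by $A^{-1}CA$. So assume $A=I$. Aligned tensors are then diagonal, and every diagonal $C$ belongs to $\mathcal C(\mathcal T)$.

Let $C\in\mathcal C(\mathcal T)$ and $l\ne k$. If $T$ pins $k$, the entry $(l,k,\dots,k)$ of $C\cdot T$ is $C_{lk}c_k$. The entry with the first two indices exchanged is zero. Hence $C_{lk}=0$, which proves the first equality claim.

For the second, it remains to treat $k\notin\mathcal E$. By (2), symmetry of all $CD_j$ gives $C_{lk}h_k=C_{kl}h_l$. If $l\in\mathcal E$, the right side vanishes and $h_k\ne0$. If $l\notin\mathcal E$, the two profiles are linearly independent. In both cases $C_{lk}=0$. ∎

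**Proof of Theorem 1.** The nonzero $\gamma_j$ on the axis of $k$ are exactly those of the IVs valid for $k$. Those on any other line are pleiotropic with proportional columns, so they number at most $m_{pl}$.

Hence $\mathcal T_\rho$ is aligned for $\rho\le p+1-m_{pl}$, and at the last of these levels it pins $\mathcal E_P$. Lemma 1 gives $\rho^*\le p+1-m_{pl}$. So $\mathcal C(\mathcal T_{\rho^*})$ contains $\mathcal D_A$ and has dimension at most $d$, which is (3). The left side of (3) depends only on the observed law. ∎

**Comparison with LDL.** Their enhanced plurality rule for $X\to Y$ makes the set of IVs valid for $X$ nonempty. It also makes that set larger than each of the following:

- any set of pleiotropic IVs with $\gamma_{X,j}\ne0$ and a common ratio $\pi_{Y,j}/\gamma_{X,j}$;
- if $\beta_{Y\to X}\ne0$, the set of pleiotropic IVs with $\gamma_{X,j}=0$.

Pleiotropic IVs with proportional columns either share that ratio or all have $\gamma_{X,j}=0$. The latter is impossible if $\beta_{Y\to X}=0$, because then $\gamma_{X,j}=\pi_{X,j}$. Thus $X\in\mathcal E_P$.

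Their CH condition is $\operatorname{Cov}[Y\{\xi_Y(U)+\varepsilon_Y\},Z]\ne0$. Under Assumption 1 with $\phi(z)=z$, this covariance equals $h_Y/(1-\beta_{X\to Y}\beta_{Y\to X})$. So CH holds outside $\mathcal E_P$. Their other assumption is symmetric.

### S2 Proofs for Section 3.2

**Lemma S1.** Suppose that the mgf of $V$ is finite everywhere. Then $F_0(\theta_0)=0$ if and only if $\theta_0=(a_0,w_0)$ is a flat zero in stratum $z$. In that case there are $m\ge1$ and $c>0$ such that:

1. $F_i(\theta_0)=0$ for $i<m$, and $F_m(\theta_0)\ne0$;
2. $\|F_0(\theta)\|\ge c\|\theta-\theta_0\|^m$ near $\theta_0$;
3. the derivative of $F_{m-1}$ at $\theta_0$ is injective.

In particular, only finitely many flat zeros have $|w|\le\rho$.

*Proof.* The function $M(t)=E\{e^{t^\top V}\mathbf 1(Z=z)\}$ is entire, $M(0)>0$, and $F_i(\theta)(s)=(\partial_a^iM)\{t(\theta,s)\}$. An entire function on $\mathbb C^{d-1}$ that vanishes on a real open set vanishes identically. This gives the equivalence.

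Put $u=a_0^\top t-w_0$. Expanding in powers of $u$ gives $M=u^mG$, where $G$ is entire and not identically zero on $\{u=0\}$. The analytic function $G_0(s)=G\{t(\theta_0,s)\}$ is thus nonzero almost everywhere. Part 1 follows, with $F_m(\theta_0)=m!\,G_0$.

Let $\eta=\|\theta-\theta_0\|$. Since $a_0^\top a=1+O(\eta^2)$, at $t=t(\theta,s)$ we have

$$u=L_\theta(s)+O(\eta^2),\qquad L_\theta(s)=(w-w_0)-(a-a_0)^\top s .$$

By the Leibniz rule, uniformly in $s$,

$$F_0(\theta)=L_\theta^mG_0+O(\eta^{m+1}),\qquad F_{m-1}(\theta)=m!\,L_\theta G_0+O(\eta^2).$$

The function $L_\theta$ is linear in $\theta-\theta_0$, and it is nonzero almost everywhere when $\theta\ne\theta_0$. Part 3 follows directly, and part 2 by homogeneity and compactness. The flat zeros thus form a closed discrete set. ∎

**Proof of Theorem 2.** Countability follows from Lemma S1. In stratum $z$, Assumption 2 gives

$$M_{V\mid z}(t)=e^{t^\top A\Pi z}\;M_{\xi\mid z}(A^\top t)\prod_{k=1}^dM_{\varepsilon_k\mid z}(a_k^\top t).$$

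All factors are entire. The product therefore vanishes identically on $H=\{a^\top t=w\}$ if and only if one factor does.

The confounder factor does so exactly when $M_{\xi\mid z}$ vanishes on $\{u:(A^{-1}a)^\top u=w\}$. This contributes the directions $A\mathcal Z_\xi$.

If $a_k$ is not parallel to $a$, then $a_k^\top t=0$ at some point of $H$, where the $k$th noise factor equals one. So this factor can contribute only the axis of $k$. It does so exactly when $M_{\varepsilon_k\mid z}$ has a complex zero.

A Gaussian mgf has no zero. Conversely, suppose that $M_{\varepsilon_k\mid z}$ has none. The inequality $|wx|\le|x|^{1+\delta}+|w|^{1+1/\delta}$ and Assumption 3 show that it has finite order. By Hadamard's factorization theorem, a zero-free entire function of finite order is the exponential of a polynomial. By the theorem of Marcinkiewicz (1939), a characteristic function of that form is Gaussian. This proves (i).

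If no flat zero of the confounder is oblique, $A\mathcal Z_\xi$ consists of axes, and (ii) follows. Every $\mathcal T_\rho$ is then aligned, and for large $\rho$ it pins every trait. Lemma 1 gives (3). ∎

**Proof of Corollary 1.** In (a), Theorem 2(i) shows that every $\mathcal T_\rho$ is aligned and that $\mathcal E_N$ is pinned for large $\rho$.

In (b), suppose that a nonzero $\gamma_j$ lies on a line of $\mathcal Z_V$ that is not an axis. Then $\pi_j$ is pleiotropic and lies on a line of $\mathcal Z_\xi$, which is excluded. So every retained direction is an axis. For large $\rho$, these include the axis of each trait in $\mathcal E_N$ with a valid IV.

In both settings Lemma 1 gives (3). ∎

**Proof of Proposition 1.** Suppose that $(a,w)$ is a flat zero. An mgf is positive at real points, so $\operatorname{Im}w\ne0$. Write points of the hyperplane as $t=wa+s$ with $a^\top s=0$.

(a) The Gaussian case is immediate. An elliptical mgf has the form $e^{\mu^\top t}g(t^\top\Psi t)$, with $g$ entire and $g(0)=1$. A positive semidefinite $\Psi$ of rank at least two does not vanish on $a^\perp$. So $t^\top\Psi t$ is a nonconstant polynomial on the hyperplane and has a root there. The mgf is nonzero at that root.

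(b) Exponentials of polynomials with pairwise nonconstant differences are linearly independent. So on the hyperplane, the exponent of the distinguished component must differ by a constant from that of some other component. Let $\mu$ and $\Psi$ be the differences of their means and covariances. For all real $s\perp a$,

$$s^\top\Psi s=0,\qquad s^\top(\mu+w\Psi a)=0 .$$

Taking imaginary parts gives $s^\top\Psi a=0$. Hence $\Psi$ is a multiple of $aa^\top$, contrary to the rank condition.

(c) Let $Y=(f(S),S)$ and let $b\perp a$ be a unit vector. Taking $s=ixb$ for all real $x$, uniqueness of Fourier transforms gives

$$E(e^{wa^\top Y}\mid b^\top Y)=0\quad\text{almost surely.}$$

A line parallel to $a$ meets the graph of $f$ in at most two points. Cancellation requires two points, at a distance $L$ with $L\operatorname{Im}w\in\pi+2\pi\mathbb Z$. Distinct parallel chords of the graph lie over strictly nested intervals, so their lengths differ. Only countably many lines therefore qualify. They carry probability zero because $S$ is atomless, a contradiction.

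(d) Let real $s\perp a$ tend to infinity. The modulus of the Gaussian term grows at least like $e^{c\|s\|^2}$ for some $c>0$. The other term is $O(e^{c'\|s\|})$, so they cannot cancel.

Finally, convergence in the stated space implies locally uniform convergence of mgfs. By compactness, the laws with a flat zero satisfying $|w|\le\rho$ form a closed set. The laws in (d) are dense: truncate any law and mix in a Gaussian law with small weight. Each closed set is thus nowhere dense, and their union over integers $\rho$ is meagre. ∎

**Verification of Example 2.** Let $f$ be the density of $V$ and $b_1,\dots,b_d$ any basis. Each partial derivative of $f$ is bounded in absolute value by a constant times $f$. For small $c>0$, the function

$$g=\prod_k(1-c^2\partial_{b_k}^2)f$$

therefore lies between $f/2$ and $2f$ and integrates to one. Fourier transformation shows that $f$ is the convolution of $g$ with the law of $c\sum_kL_kb_k$, for independent standard Laplace variables $L_k$.

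The mgf of $g$ converges exactly when $\max_k|\operatorname{Re}t_k|<1$. There it equals

$$\prod_k\frac{\pi t_k}{\sin\pi t_k}\,\prod_k\{1-c^2(b_k^\top t)^2\},$$

which has no zero for small $c$.

Every invertible matrix has a row order with nonzero diagonal. So any basis can be reordered and rescaled to form the columns of some $(I-\tilde B)^{-1}$ with $\tilde B$ of zero diagonal. This gives the representation.

### S3 Proof of Theorem 3

(i) Cumulants add over independent summands. For $r\ge3$, the order-$r$ cumulant tensor of $V$ given $Z=z$ is therefore

$$\kappa_r\{A\xi(U)\}+\sum_k\kappa_r(\varepsilon_k\mid z)\,a_k^{\otimes r}.$$

The first term does not depend on $z$. So every $\mathcal T_\rho$ is aligned, and for large $\rho$ it pins $\mathcal E_S$. Lemma 1 gives (3).

The same tensors are aligned for any other member of $\mathcal M$ with this law, say with matrix $\tilde A$. Thus $\mathcal D_{\tilde A}\subseteq\mathcal D_A$. Both spaces have dimension $d$, so they are equal and the axes agree.

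(ii) By the last paragraph of Section S2, it suffices to reproduce the law of $W$ given $Z$ along a new basis and to set $\tilde\Pi=\tilde A^{-1}\Gamma$.

For $k\notin\mathcal E_S$, choose a stratum $z_k$ minimizing $\operatorname{Var}(\varepsilon_k\mid z)$. Let $v_k(z)$ be the excess over that minimum. Cumulants determine a law whose mgf is finite near zero. Hence the law of $\varepsilon_k$ given $z$ is its law given $z_k$ convolved with $N\{0,v_k(z)\}$. The first factor does not depend on $z$ and can be moved into the confounder. So assume that $\varepsilon_k\mid z\sim N\{0,v_k(z)\}$ for every $k\notin\mathcal E_S$.

If such a trait has $h_k=0$, then $\varepsilon_k=0$. Its vector $a_k$ can be replaced by any vector that completes a basis.

Otherwise two such traits have $h_l=\lambda h_k$ with $\lambda\ne0$. Put $b=a_k$ and $b'=|\lambda|^{1/2}a_l$.

If $\lambda>0$, their contribution to $W$ is Gaussian with covariance $v_k(z)(bb^\top+b'b'^\top)$. It is unchanged when $(b,b')$ is replaced by

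$$(b\cos\tau+b'\sin\tau,\;-b\sin\tau+b'\cos\tau).$$

If $\lambda<0$, the covariance is $v_k(z)(bb^\top-b'b'^\top)+\bar v\,b'b'^\top$, where $\bar v=\max_zv_k(z)$. Replace $(b,b')$ by

$$(b\cosh\tau+b'\sinh\tau,\;b\sinh\tau+b'\cosh\tau).$$

The first term is unchanged. The second changes by an $O(\tau)$ matrix that does not depend on $z$. For small $\tau$, this matrix can be subtracted from the covariance of the nonsingular Gaussian factor of $A\xi(U)$.

Each case gives a continuum of sets of axes within $\mathcal M$. ∎

**Need for the proviso.** Take $d=2$, $\xi=0$ and two strata. Let $\varepsilon=(N,0)^\top$ in one stratum and $\varepsilon=(0,N)^\top$ in the other, with $N$ standard normal. Then $\mathcal E_S$ is empty and $h_2=-h_1$.

In each stratum $W$ lies on one axis, so all its independent centred summands lie on that axis. Any rival confounder has the same law in both strata and must therefore be zero. The rival axes must then be the true ones.

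### S4 Proofs of Theorems 4 and 5

Only the finitely many levels $\rho\le\rho^*$ will matter. Below, "eventually" means with probability tending to one.

*Step 1: moment inputs.* The estimates of $\Gamma$, the $D_j$ and the cumulants are smooth functions of sample means with finite variances. They are thus asymptotically linear, and their plug-in influence values are consistent in empirical mean square. For root-$n$ consistent vectors, the $n^{-1/4}$ tests for being zero or parallel are eventually correct.

*Step 2: flat zeros.* Let $\hat M$ be the sample version of $M$ in Lemma S1. By Cauchy's formula, the supremum of any derivative of $\hat M-M$ over a compact set is at most a constant times the $L^2$ norm of $\hat M-M$ on the distinguished boundary of a larger polydisc. That norm has second moment $O(1/n)$, because $V$ has all exponential moments. Hence each $\hat F_i-F_i$ and its derivatives are $O_p(n^{-1/2})$, uniformly on compact sets.

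By Lemma S1, the set in step 1 of Algorithm 1 eventually contains every flat zero with $|w|\le\rho$. It is also eventually contained in balls of radius $O(n^{-1/(4m)})$ around these zeros, where $m$ is the respective multiplicity. The algorithm therefore eventually selects exactly one $\tilde\theta$ for each zero $\theta_0$, and no other point.

For $i<m$ we have $\|\hat F_i(\tilde\theta)\|=O_p(n^{-1/(4m)})$, while $\|\hat F_m(\tilde\theta)\|$ has a positive limit. So eventually $\hat m=m$.

The ball in step 3 eventually contains $\theta_0$, and it shrinks to that point. Part 3 of Lemma S1 gives

$$c\|\hat\theta-\theta_0\|\le\|F_{m-1}(\hat\theta)\|\le2\sup\|\hat F_{m-1}-F_{m-1}\|=O_p(n^{-1/2}).$$

The minimizer is therefore eventually interior. Let $J$ be the derivative of $F_{m-1}$ at $\theta_0$ in local coordinates, with adjoint $J^*$. Expanding the first-order condition gives

$$\hat\theta-\theta_0=-(J^*J)^{-1}J^*\hat F_{m-1}(\theta_0)+o_p(n^{-1/2}).$$

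The leading term is a mean of independent centred vectors with finite variance. The summands of $\hat F_{m-1}$ are locally Lipschitz in $\theta$, with a square-integrable constant $c'e^{c'\|V\|}$. Substituting $\hat\theta$ and the sample derivative thus gives influence values that are consistent in empirical mean square. The same holds for $\hat a\hat a^\top$.

*Step 3: the stopping level.* By Steps 1 and 2, the estimated families eventually match the population families member by member, and $\hat Q_\rho-Q_\rho=O_p(n^{-1/2})$. The $(d+1)$th smallest eigenvalue of $Q_\rho$ is zero for $\rho<\rho^*$ and positive at $\rho^*$. By Weyl's inequality, Algorithm 2 eventually stops at $\rho^*$.

*Step 4: the effects.* This spectral gap makes the projection in step 2 of Algorithm 2 smooth in the input tensors. By (3), at the truth it maps $C_0$ to $A\Delta A^{-1}$. The diagonal entries of $\Delta$ are distinct for almost every $C_0$.

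The left eigenvectors of this matrix are the rows of $I-B$. Their lines remain real and vary smoothly under small real perturbations. The cycle condition makes the row order in step 3 locally constant.

So eventually $\hat B=\Phi(\hat T)$, where $\hat T$ stacks the estimated tensors, $\Phi$ is smooth near the true value $T$, and $\Phi(T)=B$. The delta method gives asymptotic normality.

Let $\hat\psi_1,\dots,\hat\psi_n$ be the stacked influence values from Steps 1 and 2, and define

$$\hat\sigma_{kl}^2=\frac1n\sum_{i=1}^n\{\nabla\Phi_{kl}(\hat T)^\top\hat\psi_i\}^2 .$$

It is consistent by those steps and the law of large numbers, which proves Theorem 5. Since $\hat B-B=O_p(n^{-1/2})$, thresholding at $n^{-1/4}$ proves Theorem 4.

For two traits, the cycle condition can fail only when both effects are nonzero. Both row orders then have both edges, so discovery remains consistent. If the effects have opposite signs, relabelling reverses those signs. Known signs therefore eventually select the true order, and Step 4 applies unchanged. ∎
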